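# The Optimal Noise for Private signSGD Is Neither Logistic nor Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Private signSGD adds noise to a clipped gradient and releases the sign of each coordinate. Jang, Hwang and Yang (2024) proposed Logistic noise for this purpose and supported it with a bound on the moments of the privacy loss. We correct that bound and then determine the best sign mechanism. It adds $H(U)$, where $U$ is Logistic and $H(u)=\int_0^u\sqrt{\tanh(v)/v}\,dv$. At every sampling rate and integer order, its dimension-free privacy moments equal those of DP-SGD and of the correctly calibrated Logistic mechanism. At every nonzero input, its sign error is strictly smaller than with either Logistic or Gaussian noise. Our main theorem is a matching converse over all mechanisms, including correlated and non-additive ones. In dimension $N$, no mechanism with the same moment bounds can lower the worst-case error at any given gradient magnitude by more than $O(N^{-1/8}\log N)$.

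## 1. Introduction

A trained model can leak the records used to train it. DP-SGD (Abadi et al., 2016) limits this leakage by clipping gradients and adding Gaussian noise. When communication is expensive, one can transmit only the signs of the noisy gradient, as in signSGD (Bernstein et al., 2018). The combination is called DP-signSGD (Jin et al., 2020).

Once only signs are released, other noise distributions become competitive. Jang et al. (2024) argue for Logistic noise, whereas Jin and Dai (2025) argue for Gaussian noise. A comparison between two candidates leaves the underlying design problem open:

*Among all mechanisms with given privacy moments, which one gets the fewest signs wrong?*

We solve this problem in high dimension for the moment curve of DP-SGD, which is also the exact dimension-free curve of the Logistic mechanism.

**Novelty.** The main privacy theorem of Jang et al. (their Theorem 3.5) concerns one noise distribution, and it is false as stated (Remark 3.5). The upper bound in its corrected form follows by combining Guo et al. (2023) with Steinke (2022), so we treat that corrected form as the baseline. Our contributions are a strictly more accurate mechanism with the same guarantee, and a proof that no mechanism improves on it asymptotically.

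**Summary of our findings.**

- **Exact moments.** A new noise distribution, which we call *Kearns–Saul (KS) noise*, has exactly the dimension-free moments of the sampled Gaussian mechanism (Theorem 3.4).
- **Smaller error.** KS noise beats both earlier choices at every nonzero input. At large normalized magnitude $x$, its error is about $e^{-(x+1.10)^2/2}$, against $e^{-2x}$ for Logistic noise (Theorem 3.6).
- **Optimality over all mechanisms.** The KS error curve is asymptotically optimal at all magnitudes simultaneously, for both random and worst-case gradients. KS noise also has asymptotically the least variance among all additive noises, however correlated (Theorem 3.7 and Corollary 3.8).

## 2. Backgrounds and Related Works

### 2.1. Differential Privacy and the Moments Accountant

An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on datasets that differ by adding or removing one record satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$. For $a>1$, put
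$$\Psi_a(P\|Q)=\mathbb E_Q[(dP/dQ)^a],$$
with value $\infty$ unless $P\ll Q$. This quantity is jointly convex, multiplicative over products, and nonincreasing under post-processing (van Erven and Harremoës, 2014). The condition $\log\Psi_a\le\rho a(a-1)$ for all $a>1$ and all adjacent pairs is called $\rho$-zCDP (Bun and Steinke, 2016).

A *sign mechanism* $\mathcal M$ is any randomized map from $\mathbb R^N$ to $\{-1,1\}^N$. We write $P_{\mathbf g}$ for the law of $\mathcal M(\mathbf g)$. A training step samples each record independently with probability $q\in(0,1]$, clips each gradient to $\ell_2$ norm $C$, and applies $\mathcal M$ to the sum.

**Definition 2.1 (Privacy moments).** For an integer $\lambda\ge1$, let
$$\alpha_{\mathcal M}(\lambda)=\sup_{\|\mathbf g-\mathbf g'\|_2\le C}\log\max\{\Psi_{\lambda+1}(R\|P_{\mathbf g}),\ \Psi_{\lambda+1}(P_{\mathbf g}\|R)\},$$
where $R=(1-q)P_{\mathbf g}+qP_{\mathbf g'}$.

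Here $\mathbf g$ is the contribution of the rest of the batch. As in Jang et al., we take the worst case over it. By joint convexity and the moments accountant (Abadi et al., 2016), $T$ steps are $(\epsilon,\delta)$-DP with $\delta=\inf_\lambda\exp(T\alpha_{\mathcal M}(\lambda)-\lambda\epsilon)$.

For DP-SGD with noise $\mathcal N(0,\sigma^2C^2\mathbf I)$, the corresponding moments are (Mironov et al., 2019)
$$A_{q,\sigma}(\lambda)=\log\sum_{k=0}^{\lambda+1}\binom{\lambda+1}{k}(1-q)^{\lambda+1-k}q^k e^{k(k-1)/(2\sigma^2)}.\tag{1}$$

**Definition 2.2 (Admissibility).** Fix $q$ and $\sigma$. A sign mechanism is *admissible* if $\alpha_{\mathcal M}(\lambda)\le A_{q,\sigma}(\lambda)$ for all integers $\lambda\ge1$.

### 2.2. Earlier Mechanisms

DP-signLoSGD (Jang et al., 2024) releases $\mathrm{sign}(\mathbf g+C\mathbf l)$, with independent $l_i\sim\mathrm{Logistic}(0,s)$. Logistic output probabilities also arise in the one-bit interpolated MVU mechanism of Guo et al. (2023), who bound its Rényi divergences through Fisher information. Jin and Dai (2025) quantify the privacy gained by discarding magnitudes. Under their calibration, Gaussian noise has a smaller estimation error than Logistic noise.

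The closest optimization results concern other problems. Harrison and Manurangsi (2026) find optimal release probabilities for partition selection under approximate Rényi DP when a user affects one coordinate. For $\ell_2$ sensitivity they give a recursively defined mechanism without an optimality guarantee. Chen et al. (2026) optimize over Bernoulli pairs to convert zCDP to Gaussian DP. Wei et al. (2026) study the high-dimensional optimality of Gaussian noise for real-valued outputs.

## 3. Main Results

We measure gradients in units of $\sigma C$ unless stated otherwise. Thus $\sigma C=1$, and adjacent inputs are at distance at most $1/\sigma$. We write $\mathrm{kl}(r\|p)$ for the relative entropy between Bernoulli laws and $\Phi$ for the standard normal distribution function. The ratio $\tanh(u)/u$ equals $1$ at $u=0$.

### 3.1. Motivation: How Fast Can a Private Bit Respond?

A *link* is a continuously differentiable map $G:\mathbb R\to(0,1)$. It defines the mechanism that outputs $+1$ in coordinate $i$ with probability $G(g_i)$, independently across coordinates. Accuracy calls for a steep link. The following criterion says exactly how steep a link with Gaussian moment bounds can be.

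**Lemma 3.1 (Criterion for links).** *Write a link as $G(x)=(1+\tanh u(x))/2$. The following are equivalent.*

1. *For all $a>1$ and all $x,y$, $\ \log\Psi_a(\mathrm{Ber}\,G(x)\|\mathrm{Ber}\,G(y))\le a(a-1)(x-y)^2/2$.*
2. *For every $r\in[0,1]$, the map $x\mapsto\sqrt{2\,\mathrm{kl}(r\|G(x))}$ is 1-Lipschitz.*
3. *For every $x$, $\ |u'(x)|\sqrt{\tanh(u(x))/u(x)}\le1$.*

The factor $\tanh(u)/u$ is the optimal sub-Gaussian variance proxy of a biased sign (Kearns and Saul, 1998), which explains our name for the noise.

### 3.2. From the Criterion to a Noise Distribution

Logistic noise with $s=\sigma/2$ has $u(x)=x$. It meets condition 3 with equality only at the origin. Requiring equality everywhere gives a differential equation, which the next definition solves.

**Definition 3.2 (KS noise).** Let
$$H(u)=\int_0^u\sqrt{\frac{\tanh v}{v}}\,dv,\qquad F(x)=\frac{1+\tanh H^{-1}(x)}2.\tag{2}$$
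KS noise is $\xi=H(U)$, where $U\sim\mathrm{Logistic}(0,1/2)$. Its distribution function is $F$.

The map $H$ is an odd, increasing, smooth diffeomorphism of $\mathbb R$, so $F(-x)=1-F(x)$. With $u=H^{-1}(x)$,
$$F'(x)=\frac{\sqrt{u/\tanh u}}{2\cosh^2u}\le\frac12=F'(0).$$

### 3.3. Proposed Method

**Definition 3.3 (KS mechanism).** In the original units, the KS mechanism releases
$$\mathrm{sign}(\mathbf g+\sigma C\boldsymbol\xi),$$
where $\boldsymbol\xi$ has independent KS coordinates. The optimizer subtracts this vector, times the learning rate, from the parameters.

Compared with DP-signLoSGD, the only extra operation is applying the fixed scalar function $H$ to each noise sample.

### 3.4. Theoretic Analysis

**Privacy moments.** The KS and Logistic mechanisms have the same dimension-free moments.

**Theorem 3.4 (Exact moments).** *Let $\mathcal M_N$ be the KS mechanism, or the Logistic mechanism with $s=\sigma/2$, in dimension $N$. Without subsampling it is $1/(2\sigma^2)$-zCDP. For all $q\in(0,1]$, $\sigma>0$ and integers $\lambda\ge1$,*
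$$\sup_N\alpha_{\mathcal M_N}(\lambda)=\lim_{N\to\infty}\alpha_{\mathcal M_N}(\lambda)=A_{q,\sigma}(\lambda).$$

*Remark 3.5.* Theorem 3.5 of Jang et al. asserts the bound $\lambda(\lambda+1)q^2/(50s^2)$ whenever $s<\sqrt3/(16\pi q)$. For $q=0.01$ and $s=\lambda=1$, this is $4\cdot10^{-6}$. The true limit is $\log(1+q^2(e^{1/4}-1))>2.8\cdot10^{-5}$, and it is approached on datasets in which all other records have zero gradient. Their own expression (19) tends to $\lambda(\lambda+1)q^2/(8s^2)$, so it also violates the bound. The error is step (a) of their (28), which bounds a quantity of size at least $N\log2$ by one independent of $N$.

**Accuracy analysis.** On a coordinate of magnitude $x$, the KS mechanism returns the wrong sign with probability $F(-x)$.

**Theorem 3.6 (Strict improvement).** *For every $x>0$,*
$$F(-x)<\min\left\{\frac1{1+e^{2x}},\ \Phi(-x)\right\}.$$
*As $x\to\infty$, we have $-\log F(-x)=(x+c)^2/2+o(1)$, where $c=\int_0^\infty(1-\sqrt{\tanh v})\,v^{-1/2}dv\approx1.10$.*

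**Optimality.** Lemma 3.1 concerns smooth mechanisms that treat coordinates separately. A general mechanism may be discontinuous, correlate its outputs, or let each output depend on the whole gradient. Our main theorem shows that none of this helps in high dimension.

For an integer $n$, call the intervals $I_m=[m/n^2,(m+1)/n^2)$, $m\ge0$, *cells*. Let $p_m$ be the fraction of wrong output signs among the coordinates with $|g_i|\in I_m$, with $p_m=0$ if there are no such coordinates.

**Theorem 3.7 (Optimality over all mechanisms).** *Fix $q\in(0,1]$ and $\sigma,L,\nu>0$. There are $K_1$ and $n_0$, depending only on these parameters, such that the following holds for all integers $n\ge n_0$ and $N\ge n^8$.*

*Let $\mathcal M$ be any sign mechanism with $\alpha_{\mathcal M}(\lambda)\le A_{q,\sigma}(\lambda)$ for $\lambda=1,\dots,n^3$. Let $g_1,\dots,g_N$ be i.i.d. with a symmetric density that is at least $\nu$ on $[-L,L]$. Then, with probability at least $1-e^{-n}$,*
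$$p_m\ge F(-m/n^2)-K_1\frac{\log n}{n}\qquad\text{for every cell }I_m\subset[0,L].$$

To state the consequences, define the worst-case error at magnitude $x$ by
$$\mathrm{Err}_{\mathcal M}(x)=\sup_{\mathbf g,\,i:\ |g_i|\ge x}\Pr[\mathcal M(\mathbf g)_i\ne\mathrm{sign}(g_i)].$$

**Corollary 3.8.** *Fix $q$ and $\sigma$.*

*(a) For every $x>0$, in dimension $N$,*
$$F(-x)-O_{q,\sigma,x}(N^{-1/8}\log N)\le\inf_{\mathcal M\text{ admissible}}\mathrm{Err}_{\mathcal M}(x)\le F(-x).$$

*(b) Let each $\mathcal M_N$ be admissible, and let the $g_i$ be i.i.d. with a positive, continuous, symmetric density. Then*
$$\liminf_{N\to\infty}\frac1N\,\mathbb E\big[\|\mathbf g\|_1-\mathbf g^{\mathrm T}\mathcal M_N(\mathbf g)\big]\ge2\,\mathbb E\big[|g_1|F(-|g_1|)\big].$$

*(c) Suppose each $\mathbf g\mapsto\mathrm{sign}(\mathbf g+\boldsymbol\zeta^{(N)})$ is admissible, where $\boldsymbol\zeta^{(N)}$ has any input-independent law on $\mathbb R^N$. Then $\liminf_N\mathbb E\|\boldsymbol\zeta^{(N)}\|_2^2/N\ge\mathbb E\xi^2$.*

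*The KS mechanism attains the right-hand side of each statement in every dimension.*

Part (b) concerns the excess cost in the *sign sampling problem*, from which Jang et al. derived Logistic noise. Part (c) concerns the total noise variance, which they use to compare convergence.

## 4. Numerical Results

Table 1 evaluates the error formulas. It is an illustration and is not used in the proofs. We ran no training experiments.

*Table 1. Sign error at magnitude $x$ and noise variance, in units with $\sigma C=1$.*

| Noise | $x=0.5$ | $x=1$ | $x=2$ | $x=3$ | $x=4$ | Variance |
|---|---|---|---|---|---|---|
| Gaussian | 0.309 | 0.159 | 0.0228 | $1.3\cdot10^{-3}$ | $3.2\cdot10^{-5}$ | 1 |
| Logistic | 0.269 | 0.119 | 0.0180 | $2.5\cdot10^{-3}$ | $3.4\cdot10^{-4}$ | 0.82 |
| KS | 0.266 | 0.108 | 0.0081 | $2.2\cdot10^{-4}$ | $2.2\cdot10^{-6}$ | 0.67 |

Each baseline uses the smallest scale that is admissible in all dimensions. For Logistic noise this follows from Theorem 3.4. Any smaller Gaussian scale would give an error below $F(-x)$ at large $x$ by Theorem 3.6, contradicting Corollary 3.8(a).

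## 5. Discussion

**Logistic vs. Gaussian.** Each earlier proposal is right at one end of the error curve. Logistic noise has the optimal slope at the origin, and Gaussian noise has the optimal leading exponent in the tail. KS noise has both. Its gain over Logistic noise is small near zero and becomes an unbounded factor in the tail.

**The role of high orders.** Our optimality statement concerns the whole moment curve, as does the theorem of Jang et al. It does not assert optimality for one fixed pair $(\epsilon,\delta)$. If only finitely many orders are constrained and $\sigma\to\infty$, the best link is instead given by the classical arcsine transformation. Let $e_0(x)=\frac12(1-\sin\min\{x,\pi/2\})$.

**Proposition 5.1.** *(a) Suppose a link with $G(0)=1/2$ satisfies $\alpha_{\mathcal M}(\lambda)\le A_{q,\sigma}(\lambda)$ for one $\lambda$ and all $N$. Then its error at magnitude $x$ is at least $e_0(x)$.*

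*(b) For every $\eta\in(0,1)$ and every $\Lambda$, some link with error at most $e_0+\eta$ satisfies this bound for all $\lambda\le\Lambda$, all $q$ and all $N$, once $\sigma$ is large enough.*

## 6. Conclusion

Under the moment bounds of DP-SGD, the best achievable sign error in high dimension is $F(-|g_i|/(\sigma C))$. Independent KS noise attains it and requires no change to the DP-SGD moments accountant.

**Future works.** We have not optimized the exponent $1/8$ in the converse. The sharp finite-dimensional correction, the analogue for multi-bit outputs, and the effect on trained models remain open.

## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. *CCS*, 2016.

Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

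Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

Chen, Y.-W., Pandey, A., and Awan, J. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.

Diaconis, P. and Freedman, D. Finite exchangeable sequences. *Annals of Probability*, 1980.

Guo, C., Chaudhuri, K., Stock, P., and Rabbat, M. Privacy-aware compression for federated learning through numerical mechanism design. *ICML*, 2023.

Harrison, C. and Manurangsi, P. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.

Jang, J., Hwang, S., and Yang, H. J. Rethinking DP-SGD in discrete domain: Exploring logistic distribution in the realm of signSGD. *ICML*, 2024.

Jin, R. and Dai, H. Noisy SIGNSGD is more differentially private than you (might) think. *ICML*, 2025.

Jin, R., Huang, Y., He, X., Dai, H., and Wu, T. Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940, 2020.

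Kearns, M. and Saul, L. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

Mironov, I., Talwar, K., and Zhang, L. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

Ordentlich, E. and Weinberger, M. J. A distribution dependent refinement of Pinsker's inequality. *IEEE Transactions on Information Theory*, 2005.

Steinke, T. Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597, 2022.

van Erven, T. and Harremoës, P. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 2014.

Wei, Y., Bienstock, A., and Polychroniadou, A. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

## A. Proof of Lemma 3.1

**Equivalence of 1 and 2.** We use the variational formula (van Erven and Harremoës, 2014)
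$$\log\Psi_a(\mathrm{Ber}\,p\|\mathrm{Ber}\,p')=\max_{r\in[0,1]}\{(a-1)\,\mathrm{kl}(r\|p')-a\,\mathrm{kl}(r\|p)\}.$$
It holds because the expression in braces equals $\log\Psi_a-\mathrm{kl}(r\|r^*)$, where $r^*=p^ap'^{1-a}/\Psi_a$.

Put $t_x=\sqrt{2\,\mathrm{kl}(r\|G(x))}$. By the formula, condition 1 says that
$$t_y^2\le\frac a{a-1}t_x^2+a(x-y)^2\qquad\text{for all }r,x,y\text{ and }a>1.$$
The infimum of the right side over $a>1$ is $(t_x+|x-y|)^2$. So this is condition 2.

**Equivalence of 2 and 3.** Put $\mu=2r-1$ and $\tau=\tanh u$. Then
$$h(x):=\mathrm{kl}(r\|G(x))=J(\mu)-u\mu+\log\cosh u,\qquad J(\mu)=\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)}.$$
The function $J$ is convex in $\mu^2$, with $J'(\tau)=u$ and $J(\tau)=u\tau-\log\cosh u$. Its tangent in the variable $\mu^2$ gives $J(\mu)\ge J(\tau)+\frac u{2\tau}(\mu^2-\tau^2)$. Hence
$$2h\ge\frac u\tau(\mu-\tau)^2,\qquad\text{with equality at }\mu=\pm\tau.\tag{3}$$
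This is the refined Pinsker inequality of Ordentlich and Weinberger (2005), the dual form of the Kearns–Saul inequality.

We also have $h'=(\tau-\mu)u'$. Under condition 3, inequality (3) gives $h'^2\le2h$. Thus $\sqrt{2h+\eta}$ is 1-Lipschitz for every $\eta>0$, and condition 2 follows.

Conversely, fix $x$ with $u(x)\ne0$ and take $r=1-G(x)$. Equality holds in (3), so at this point
$$\big|(\sqrt{2h})'\big|=|u'|\sqrt{\tau/u}.\tag{4}$$
Condition 2 therefore gives condition 3 wherever $u\neq0$. At a zero of $u$, either $u'=0$, or the zero is isolated and continuity applies. ∎

## B. Proofs of Theorems 3.4 and 3.6

The following subsampling lemma is due to Steinke (2022, Section 6.5). We include a proof for completeness.

**Lemma B.1.** *Let $a\ge2$ be an integer, and let $P,Q$ have full support on a finite set. Suppose $\Psi_k(P\|Q)$ and $\Psi_k(Q\|P)$ are at most $e^{k(k-1)/(2\sigma^2)}$ for $k=2,\dots,a$. Let $R=(1-q)Q+qP$. Then $\log\Psi_a(R\|Q)$ and $\log\Psi_a(Q\|R)$ are at most $A_{q,\sigma}(a-1)$.*

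*Proof.* With $\Psi_0=\Psi_1=1$, the binomial theorem gives
$$\Psi_a(R\|Q)=\sum_{k=0}^a\binom ak(1-q)^{a-k}q^k\,\Psi_k(P\|Q).\tag{5}$$
This proves the first bound. The same bound holds for $\Psi_a(R'\|P)$, where $R'=(1-q)P+qQ$.

For $t>0$, put $V=1-q+qt$ and $W=1-q+q/t$, and define
$$w=\frac{(2a-1)q}{(2a-1)q+3(1-q)},\qquad f(t)=(1-w)V^a+wtW^a-V^{1-a}.$$
The AM–GM inequality gives $V\ge t^q$ and $W\ge t^{-q}$. Applying it once more,
$$\begin{aligned}\frac{V^{a+1}f''(t)}{a(a-1)q^2}&=(1-w)V^{2a-1}+w(V/t)^3(VW)^{a-2}-1\\&\ge(1-w)t^{(2a-1)q}+wt^{-3(1-q)}-1\ge0.\end{aligned}$$
So $f$ is convex, and $\mathbb E_Qf(dP/dQ)\ge f(1)=0$. This says that
$$\Psi_a(Q\|R)\le(1-w)\Psi_a(R\|Q)+w\Psi_a(R'\|P),$$
which proves the second bound. ∎

**Proof of Theorem 3.4.** Both links satisfy condition 3 of Lemma 3.1. Summing condition 1 over coordinates gives, for adjacent inputs,
$$\log\Psi_a(P_{\mathbf g'}\|P_{\mathbf g})\le\frac{a(a-1)}2\|\mathbf g-\mathbf g'\|_2^2\le\frac{a(a-1)}{2\sigma^2}.$$
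This is the zCDP claim, and Lemma B.1 gives $\alpha_{\mathcal M_N}\le A_{q,\sigma}$.

For the matching limit, consider any link $G$ and let $\mathcal I=G'^2/(G(1-G))$. The likelihood ratio between the inputs $x+\Delta$ and $x$ is $1+Y$, where $\mathbb EY=0$, $|Y|=O(|\Delta|)$ and $\mathbb EY^2=\mathcal I(x)\Delta^2+o(\Delta^2)$. For each integer $k\ge2$, therefore,
$$\Psi_k(\mathrm{Ber}\,G(x+\Delta)\|\mathrm{Ber}\,G(x))=1+\binom k2\mathcal I(x)\Delta^2+o(\Delta^2).\tag{6}$$
Take $\mathbf g=x\mathbf 1$ and $\mathbf g'=(x+\Delta)\mathbf 1$ with $\Delta=1/(\sigma\sqrt N)$. Then
$$\Psi_k(P_{\mathbf g'}\|P_{\mathbf g})\longrightarrow e^{k(k-1)\mathcal I(x)/(2\sigma^2)}.\tag{7}$$
Both links have $\mathcal I(0)=1$. Substituting (7) with $x=0$ into (5) completes the proof. ∎

**Proof of Theorem 3.6.** Since $H(u)<u$ for $u>0$, we have $H^{-1}(x)>x$. This gives the comparison with Logistic noise.

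The link $\Phi$ is a post-processing of $\mathcal N(x,1)$, so it satisfies condition 1 of Lemma 3.1. By condition 3, $F^{-1}\circ\Phi$ has derivative at most $1$. At the origin it vanishes and has derivative $\sqrt{2/\pi}<1$. Hence $F^{-1}(\Phi(x))<x$ for $x>0$, which gives the comparison with Gaussian noise.

Finally, $H(u)=2\sqrt u-c+O(e^{-2u})$ and $-\log F(-H(u))=2u+o(1)$ as $u\to\infty$. Eliminating $u$ gives the tail formula. ∎

## C. Proof of Theorem 3.7

We move a small test group of coordinates from one cell to a nearby cell. By exchangeability, the group makes errors like a random sample from whichever cell it occupies, as in finite de Finetti theorems (Diaconis and Freedman, 1980). If the error rate fell too quickly between the two cells, an unusually large number of errors in the group would reveal more about its location than privacy permits.

Throughout, $k=n^4$ is the size of the test group, and only cells contained in $[0,L]$ are considered. Constants in $O(\cdot)$ depend only on $q,\sigma,L,\nu$. In particular, they do not depend on the constant $K$ introduced in Section C.3. We choose $K$ large first, and then $n$ large.

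### C.1. A Group Privacy Inequality

The next lemma adapts zCDP group privacy (Bun and Steinke, 2016) to subsampled moments of integer order.

**Lemma C.1.** *Let $\omega$ be a random element. Let $\mathbf g(\omega)$ and $\mathbf g'(\omega)$ differ only in the first $k$ coordinates, by at most $d\le2/n$ in each. Let $E$ be a set of pairs $(\omega,\mathbf v)$. Write $e^{-\ell}$ and $e^{-\ell'}$ for its probabilities when $\mathbf v=\mathcal M(\mathbf g(\omega))$ and $\mathbf v=\mathcal M(\mathbf g'(\omega))$, respectively. If $\ell\le n^5$, then*
$$\sqrt{2\ell'}\le\sqrt{2\ell+n^2}+dn^2+O(1).$$

*Proof.* Divide the segment from $\mathbf g$ to $\mathbf g'$ into $\lceil\sigma dn^2\rceil=O(n)$ equal steps. Each has length at most $1/\sigma$. Let $Q_t$ be the law of $(\omega,\mathbf v)$ at step $t$, and put $\ell_t=-\log Q_t(E)$.

The moment bound holds conditionally on $\omega$, so it holds for these joint laws. Also $A_{q,\sigma}(\lambda)\le\lambda(\lambda+1)/(2\sigma^2)$ by (1). Post-processing to the indicator of $E$ gives, for $\lambda\le n^3$,
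$$(qQ_t(E))^{\lambda+1}Q_{t+1}(E)^{-\lambda}\le e^{\lambda(\lambda+1)/(2\sigma^2)}.$$
Put $w_t=\sqrt{2\ell_t+n^2}$ and $W=\sqrt{w_t^2+2\log(1/q)}$. With $\lambda=\lceil\sigma W\rceil$, we obtain
$$w_{t+1}^2\le\Big(1+\frac1\lambda\Big)W^2+\frac{\lambda+1}{\sigma^2}\le\Big(W+\frac1\sigma\Big)^2+\frac1{\sigma^2}.$$
Since $w_t\ge n$, it follows that $w_{t+1}\le w_t+1/\sigma+O(1/n)$. Inductively $w_t=O(n^{5/2})$, so every chosen order is at most $n^3$ for large $n$. Summing over the steps proves the lemma. ∎

### C.2. Exchangeability

Apply a uniformly random permutation to the input coordinates and undo it on the output. By joint convexity, this preserves the moment bounds. Since the input is i.i.d., it also preserves the joint law of the $p_m$. We may therefore assume that $\mathcal M$ is permutation equivariant.

Write $g_i=Z_iX_i$, where $X_i=|g_i|$ and the $Z_i$ are independent uniform signs, independent of the magnitudes. For an output $\mathbf v$, set
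$$B_i=\mathbb 1\{v_i\ne Z_i\},\qquad S=B_1+\dots+B_k.$$
The pairs $(X_i,B_i)$ are exchangeable.

Let $\pi_m=\Pr[X_1\in I_m]\ge2\nu/n^2$, and let $N_m$ be the number of $X_i$ in $I_m$. Call the collection $(N_m,p_m)_m$ the *table*. Define
$$D=\{N_m\ge(1-n^{-2})N\pi_m\text{ for all }m\}.$$
The Chernoff bound gives $\Pr[D^c]\le Ln^2e^{-\nu n^2}$. Note also that $k/(N\pi_m)=O(n^{-2})$.

Let $\Pr_m$ denote probability conditional on $X_1,\dots,X_k\in I_m$. Exchangeability has two consequences.

**(E1)** If $\mathcal G\subset D$ is determined by the table, then
$$\Pr\nolimits_m[\mathcal G]=\mathbb E\left[\mathbb 1_{\mathcal G}\prod_{i=0}^{k-1}\frac{N_m-i}{(N-i)\pi_m}\right]\ge(1-O(n^{-2}))^k\Pr[\mathcal G]\ge e^{-O(n^2)}\Pr[\mathcal G].$$

**(E2)** Under $\Pr_m$, given the table, $B_1,\dots,B_k$ are draws without replacement from $N_m$ bits of which a fraction $p_m$ equal $1$.

### C.3. Thresholds and Bad Events

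For $K\ge2$, define
$$y_j=\frac jn+\frac Kn\sum_{i=1}^{j+1}\frac1i,\qquad 0\le j\le Ln.$$
For large $n$ we have $(j+2)/n\le y_j\le L+1$. Since $F$ is Lipschitz, it suffices to show that, with probability at least $1-e^{-n}$,
$$p_m>F(-y_{\lfloor m/n\rfloor})\quad\text{for every cell.}\tag{8}$$

Suppose $D$ holds and (8) fails. Considering the first cell at which it fails, we see that one of the following *bad events* occurs:

- **Type I:** $D\cap\{p_m\le F(-y_0)\}$, for some $m<n$.
- **Type II:** $D\cap\{p_m>F(-y_j),\ p_{m+n}\le F(-y_{j+1})\}$, for some $m$, with $j=\lfloor m/n\rfloor$.

There are at most $Ln^2$ bad events. We show that each has probability less than $e^{-n^2}$. The theorem then follows, because $Ln^2(e^{-\nu n^2}+e^{-n^2})\le e^{-n}$ for large $n$.

### C.4. Events of Type I

Suppose such an event has probability at least $e^{-n^2}$. Put $\beta=F(-y_0)$ and $E=\{S<\beta k+1\}$. Given any table in the bad event, (E2) and Markov's inequality show that $E$ has $\Pr_m$-probability at least $1/(k+1)$. By (E1),
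$$\ell:=-\log\Pr\nolimits_m[E]=O(n^2).$$

Draw $\mathbf g$ from $\Pr_m$, and obtain $\mathbf g'$ by setting its first $k$ coordinates to zero. The output on $\mathbf g'$ is independent of $Z_1,\dots,Z_k$, so there $S\sim\mathrm{Bin}(k,1/2)$. Hoeffding's inequality and $F'(0)=1/2$ give, for large $n$,
$$\sqrt{2\ell'}\ge2n^2\Big(\frac12-\beta-\frac1k\Big)\ge\frac{Kn}2.$$
Lemma C.1 with $d=1/n$ gives $\sqrt{2\ell'}=O(n)$. This is a contradiction when $K$ is large enough.

### C.5. Events of Type II

Suppose such an event $\mathcal G$ has probability at least $e^{-n^2}$. Put
$$m'=m+n,\quad y=y_j,\quad z=y_{j+1},\quad \beta=F(-y),\quad\beta'=F(-z),\quad r=F(y).$$
The choice $r=1-\beta$ is the equality case of (3). The numbers $\beta,\beta',r$ lie in a compact subinterval of $(0,1)$ that depends only on $L$.

Let $E_0$ be the event that at least $N\pi_{m'}/2$ of the indices $i>k$ have $X_i\in I_{m'}$, and that at most a fraction $\beta'$ of these have $B_i=1$. Set
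$$E=E_0\cap\{S\ge rk\},\qquad \ell=-\log\Pr\nolimits_m[E],\qquad\ell'=-\log\Pr\nolimits_{m'}[E].$$
We use the standard binomial estimates, valid for $0<p\le r$:
$$\frac{e^{-k\,\mathrm{kl}(\lceil rk\rceil/k\,\|\,p)}}{k+1}\le\Pr[\mathrm{Bin}(k,p)\ge rk]\le e^{-k\,\mathrm{kl}(r\|p)}.\tag{9}$$
We also use that $\mathrm{kl}$ is Lipschitz on compact subsets of $(0,1)^2$.

**Test group in $I_m$.** Under $\Pr_m$, no test coordinate lies in $I_{m'}$, so $\mathcal G$ implies $E_0$. Given a table in $\mathcal G$, each successive draw in (E2) equals $1$ with conditional probability at least $\beta-k/N_m\ge\beta-O(n^{-2})$. Hence $S$ stochastically dominates a binomial variable with that parameter. By (9) and (E1),
$$\ell\le n^4\,\mathrm{kl}(r\|\beta)+O(n^2).\tag{10}$$

**Test group in $I_{m'}$.** Under $\Pr_{m'}$, the event $E_0$ forces the table to satisfy $N_{m'}\ge N\pi_{m'}/2$ and $p_{m'}N_{m'}\le\beta'N_{m'}+k$. Given any such table, each successive draw equals $1$ with conditional probability at most
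$$\frac{\beta'N_{m'}+k}{N_{m'}-k}\le\beta'+O(n^{-2}).$$
For large $n$ this is below $1/2\le r$, because $z\ge2/n$. By stochastic domination and (9),
$$\ell'\ge n^4\,\mathrm{kl}(r\|\beta')-O(n^2).\tag{11}$$

**Applying privacy.** Couple the inputs under $\Pr_m$ and $\Pr_{m'}$ so that they share all signs $Z_i$ and all magnitudes $X_i$ with $i>k$. The event $E$ depends only on these shared variables and the output. Lemma C.1 applies with $d=(n+1)/n^2$, since $\ell=O(n^4)$.

Define $\psi(y,z)=\sqrt{2\,\mathrm{kl}(F(y)\|F(-z))}$ for $y,z\ge0$. Pinsker's inequality gives
$$\psi(y,z)\ge\psi(y,y)\ge2(2F(y)-1)\ge c_Ly,$$
where $c_L>0$ depends only on $L$. Taking square roots in (10) and (11) therefore yields
$$\sqrt{2\ell+n^2}\le n^2\psi(y,y)+O(1/y),\qquad\sqrt{2\ell'}\ge n^2\psi(y,z)-O(1/y).$$
Put $\gamma=1/(n(j+2))$. Then $1/(n^2y)\le\gamma$ and $n^{-2}=O(\gamma)$. Dividing the conclusion of Lemma C.1 by $n^2$ gives
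$$\psi(y,z)-\psi(y,y)\le\frac1n+O(\gamma).\tag{12}$$

**The contradiction.** By Taylor's formula with integral remainder, $\mathrm{kl}(r\|p)$ is $(r-p)^2$ times a smooth positive function on $(0,1)^2$. Since $F(y)\ge F(-z)$ for $y,z\ge0$, the function $\psi$ is smooth on $[0,L+1]^2$, up to the boundary.

For the link $F$, the right side of (4) equals $1$. Applied at the point $-y$, this shows that $\partial_z\psi(y,z)=1$ at $z=y$. Since $z-y=1/n+K\gamma$, Taylor's theorem gives
$$\psi(y,z)-\psi(y,y)\ge\frac1n+K\gamma-O(n^{-2}+K^2\gamma^2)\ge\frac1n+K\gamma-O(\gamma),$$
where the last step holds for $n\ge K^2$. For $K$ large enough, this contradicts (12). ∎

## D. Proof of Corollary 3.8

Throughout, take $n=\lfloor N^{1/8}\rfloor$.

**(a)** The KS mechanism gives the upper bound. For the lower bound, apply Theorem 3.7 to the uniform distribution on $[-L,L]$ with $L=x+2$, and take $m=\lceil xn^2\rceil$. Every coordinate in $I_m$ has magnitude at least $x$, so $\mathbb E[p_m\mid\mathbf g]\le\mathrm{Err}_{\mathcal M}(x)$. The theorem gives $\mathbb Ep_m\ge F(-x)-O(\log n/n)$.

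**(b)** The excess cost equals $2\sum_i|g_i|B_i$, and $\sum_i|g_i|B_i\ge\sum_m(m/n^2)N_mp_m$. With probability tending to $1$, both $D$ and the conclusion of Theorem 3.7 hold. Passing to the limit in the resulting Riemann sum gives
$$\liminf_{N\to\infty}\frac1N\sum_i\mathbb E[|g_i|B_i]\ge\mathbb E\big[|g_1|F(-|g_1|)\mathbb 1\{|g_1|\le L\}\big].\tag{13}$$
This holds for every symmetric density bounded away from zero on $[-L,L]$. Now let $L\to\infty$.

**(c)** Take $g_i$ uniform on $[-L,L]$. Almost surely, the sign is wrong exactly when $g_i$ lies between $0$ and $-\zeta_i^{(N)}$. Hence
$$\mathbb E[|g_i|B_i]=\frac{\mathbb E\min\{|\zeta_i^{(N)}|,L\}^2}{4L}.$$
The same computation shows that the right side of (13) equals $\mathbb E\min\{|\xi|,L\}^2/(4L)$. Thus $\liminf_N\mathbb E\|\boldsymbol\zeta^{(N)}\|_2^2/N\ge\mathbb E\min\{|\xi|,L\}^2$. Let $L\to\infty$. ∎

## E. Proof of Proposition 5.1

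**(a)** By (5) and (7), the bound at one order forces $\mathcal I(x)\le1$ for every $x$. The derivative of $\arcsin(2G-1)$ has absolute value $\sqrt{\mathcal I}$, and this function vanishes at $0$. Hence $|2G(x)-1|\le\sin\min\{|x|,\pi/2\}$.

**(b)** Let $\bar x$ be $x$ clipped to $[-\pi/2,\pi/2]$, and take $G(x)=\frac12(1+(1-\eta)\sin\bar x)$. Its error is at most $e_0+\eta$, and $\mathcal I\le(1-\eta)^2$.

This link is bounded away from $0$ and $1$ and has a bounded Lipschitz derivative. The remainder in (6) is therefore $O_{\eta,k}(|\Delta|^3)$, uniformly in $x$. Once $\sigma$ is large, the left side of (6) is at most $e^{k(k-1)\Delta^2/2}$ for all $x$, all $|\Delta|\le1/\sigma$ and $2\le k\le\Lambda+1$. Multiplying over coordinates and applying Lemma B.1 completes the proof. ∎
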